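# How Many Scales Does an Attributed Network Have?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-scale attributed embedding describes a node by the attributes that a random walk sees after $r$ steps, with one block of coordinates for each $r$. We ask how many blocks are needed to determine this information at all scales, for every node of every undirected network with $n$ nodes. For a fixed small error, the answer is $\Theta(\log^{3/2}n)$ if each block uses one scale or averages an interval of scales. It is $\Theta(\log^{5/4}n)$ if blocks may pool scales with arbitrary weights. Well-chosen pooling therefore needs fewer blocks than any choice of separate scales. We also determine the dependence on the error, up to constant factors. The upper bounds use explicit designs and a second-order entropy inequality for reversible Markov chains. The lower bounds hold for simple graphs with one binary attribute.**

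***Index Terms*—Node embedding, random walks, optimal recovery.**

## I. Introduction

Rozemberczki, Allen and Sarkar [1] compare nodes, possibly in different networks, through the attributes found around them at different scales. Their method *MUSAE* learns a separate block of coordinates for each walk length $1,\dots,t$. Their method *AE* pools these lengths into one block. The blocks of MUSAE share a fixed dimension, so each added scale leaves less room for the others.

A random walk can take polynomially many steps to mix, and one cannot afford a block for each step. On the other hand, nearby scales should carry similar information. This leads to our question: *how many blocks must two nodes agree on before they are certain to agree at every scale, and does it help to keep the scales separate?*

Let $L=\log n$, and let $\varepsilon$ be the permitted error. Our contributions are the following.

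1) With one scale per block, the optimal number of blocks is
$$\Theta\Big(L^{3/2}\sqrt{\log(1/\varepsilon)}\Big).$$
Averaging over intervals, as AE does, gives no improvement in order (Theorems 1 and 3).

2) With arbitrary pooling weights, the optimal number is
$$\Theta\Big(L^{3/2}\sqrt{\log\big(1+1/(\varepsilon\sqrt L)\big)}\Big)$$
(Theorems 2 and 4). This is $\Theta(L^{5/4}\varepsilon^{-1/2})$ for $\varepsilon\ge L^{-1/2}$. The advantage of pooling disappears for $\varepsilon\le1/L$.

3) We bound the second time derivative of a reversible chain by the entropy that the chain dissipates (Lemma 2). This limits how many ranges of scales can show fine detail at one node.

The exponents have an informal explanation. Walk lengths span about $L$ octaves, an octave being a range $[R,2R)$. To display $k$ independent values within one octave, a walk must dissipate about $k^2$ units of entropy, and it has only $O(L)$ units in total. It may spend them all in any one octave. A design of separate scales must therefore place $\sqrt L$ scales in every octave. However, resolution $k$ can occur in only $L/k^2$ octaves at once. Pooling across octaves exploits this sparsity as soon as $L/k^2<\sqrt L$, that is, when $k>L^{1/4}$.

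Section II reviews earlier work. Section III defines the problem and the designs, and Section IV analyses them. Section V constructs the networks that give matching lower bounds. Section VI concludes, and technical proofs are in the Appendix.

## II. Related Work

*DeepWalk* [2] pools walk lengths and *Walklets* [3] separates them. The matrix that DeepWalk implicitly factorizes was identified in [4], and [1] extends that description to attributes. Pooling weights can be learned [5], and diffusion scales can be fixed dyadically [6] or selected from data [7]. These works do not determine how many scales suffice. For exact agreement of return probabilities, the number of initial steps needed is linear in $n$ [8].

The closest quantitative results come from approximation theory. Chebyshev expansion reduces $t$ powers of a walk matrix to $O(\sqrt{t\log(n/\varepsilon)})$ polynomials [9]. Beckermann and Townsend [10] show that real Vandermonde and Hermitian Krylov matrices with $t$ columns have $\varepsilon$-rank $O(\log t\log(1/\varepsilon))$ in the spectral norm. To deduce a guarantee at every node and scale, one takes $t$ and $1/\varepsilon$ polynomial in $n$. This gives $O(\log^2n)$ linear combinations of scales, which is the best earlier bound that we know. Our results replace the exponent 2 by the optimal ones.

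Several of our tools are known.

- We use the sharp sector of $L^p$ contractivity for symmetric Markov semigroups [11], [12].
- Inequality (3) below is the temporal Fisher information bound of Nishiyama and Hasegawa [13]. We include a direct proof in the spirit of [14]. Our addition is its second-order form.
- Biased walks are standard models of clocks [15].
- The chirp vectors of Algorithm 1 are classical [16], and incoherent vectors are used to estimate coordinates in [17].
- Allocating measurements level by level, and the trace argument in Theorem 4, are standard in the theory of widths [18].

## III. Embedding Models with General Windows

### A. Profiles and resolving designs

A *network* is a connected simple undirected graph with at least two nodes. Let $P=D^{-1}A$ be its walk matrix and $\pi$ its stationary distribution. The *profile* of a node $v$ for a binary attribute $f$ is
$$u(r)=(P^rf)(v),\qquad r\ge1.$$
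Let $\mathcal U_n$ be the set of profiles arising in networks with at most $n$ nodes.

A *window* is a probability distribution $w$ on the positive integers. Its *reading* is $\langle w,u\rangle=\sum_rw(r)u(r)$. Suppose a block is trained on pairs whose offsets are drawn from $w$. By [1, Lemma 2] and linearity, the $(v,f)$ entry of its pointwise mutual information (PMI) matrix is $\log\langle w,u\rangle$, plus a term depending on neither $v$ nor $w$. MUSAE uses point masses, and AE uses the uniform distribution on $\{1,\dots,t\}$.

Some tolerance in the readings is needed, since $\mathcal U_n$ is finite and one generic window read exactly would separate all its members. Fix any $\kappa\ge3$ and put $\delta=(\varepsilon/L)^\kappa$.

**Definition.** A set of windows is a *resolving design* if, whenever all readings of $u,u'\in\mathcal U_n$ agree to within $\delta$, we have $\sup_r|u(r)-u'(r)|\le\varepsilon$.

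A resolving design serves all attributes at once. Let $m_{\rm scale}\ge m_{\rm int}\ge m_{\rm pool}$ be the least sizes of resolving designs made of point masses, of uniform distributions on intervals, and of arbitrary windows, respectively.

Throughout, logarithms are natural, $n$ is sufficiently large in terms of $\kappa$, and
$$n^{-c_0}\le\varepsilon\le1/400,\qquad \beta=\frac1{\varepsilon\sqrt L},$$
where $c_0=c_0(\kappa)>0$ is sufficiently small. The letter $C$ denotes absolute constants.

### B. Grid and comb designs

Put $Q=P^2$. The odd and even subsequences of a profile both have the form
$$a(r)=(Q^rg)(v),\qquad r\ge0,\quad\|g\|_\infty\le1,$$
with $g=Pf$ or $g=P^2f$. We construct windows for $a$ and use them once for each parity.

Let $C_1\ge2$ be the absolute constant of Lemma 4. We use the following parameters.

- $K$ is the least power of two with $K\ge6C_1L$, and $R_j=2^jK$.
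- $J$ is the least integer with $R_J\ge n^5$.
- $p_*=\lceil\log(16/\varepsilon)\rceil$.
- $k_*$ is the least power of two with $k_*^2\ge e^2C_1^2Lp_*$.
- $k_0$ is the least power of two with $k_0^2\ge800e^2C_1^2L\log(1+\beta)$.

Our assumptions give $J\le8L\le K$ and $p_*\le k_*\le L$. For $0\le j<J$, write $a_j(x)=a(R_j(1+x))$ whenever $R_jx$ is a nonnegative integer. Let $\Gamma_k=\{0,1/k,\dots,2-1/k\}$.

For $k$ dividing $K$, the *grid design of resolution $k$* reads $a(0),\dots,a(K)$, $a(R_J)$, and $a_j(x)$ for all $j<J$ and $x\in\Gamma_k$. It consists of $O(kL)$ point masses.

The *comb design* in Algorithm 1 starts from a coarser grid and pools the finer samples across octaves. Each complex linear form in Line 6 is a combination of at most four readings. To obtain them, split its coefficients into the positive and negative parts of their real and imaginary parts, and normalize each part.

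```
  Data:   n, ε, with k_0 < k_*.
  Result: Windows for the sequence a.
1 Take the grid design of resolution k_0.
2 for each i ≥ 1 with k_i := 2^i k_0 ≤ k_* do
3     Let q_i be the least odd prime ≥ max(L/3^i, √J).
4     Give each j < J a distinct pair (b_j, c_j) of residues mod q_i.
5     Set ξ_ij(s) = q_i^(-1/2) exp(2π√(-1) (b_j s² + c_j s)/q_i).
6     For x in Γ_(k_i) and s mod q_i, add windows for Σ_j a_j(x) ξ_ij(s).
7 end
```

Algorithm 1: The comb design

## IV. Analysis of the Designs

*Notation:* Let $\Delta=I-Q$ and $H_z=e^{-z\Delta}$. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum. Distributions are row vectors, and $e_v$ is the point mass at $v$. Write
$$\mathrm{KL}(\mu)=\sum_x\mu(x)\log\frac{\mu(x)}{\pi(x)},\qquad \Sigma_t(\mu)=\mathrm{KL}(\mu)-\mathrm{KL}(\mu H_t).$$
Since $\pi_{\min}\ge n^{-2}$, we have $0\le\mathrm{KL}(\mu)\le2L$.

We use one standard mixing estimate, proved in the Appendix. Let $S$ be a chain on $N$ states, reversible with respect to a positive distribution $\pi$, with nonnegative spectrum. If every nonzero $\pi(x)S(x,y)$ is at least $\alpha$, then
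$$\|S^r-S^\infty\|\le\pi_{\min}^{-1/2}e^{-r\alpha/N}.\tag1$$
For $Q$ we may take $\alpha=n^{-3}$. Hence
$$|a(r)-a(R_J)|\le2ne^{-n}\qquad(r\ge R_J).\tag2$$

### A. Smoothness summed over all octaves

**Lemma 1.** *(a) For $t>0$ and integers $1\le i<L$, $\|\Delta^iH_t\|\le(e\sqrt{iL}/t)^i$.*

*(b) For integers $r\ge8L$, $Q^r=H_{r/2}B_r$ with $\|B_r\|\le C$.*

*Proof.* See Appendix. □

Lemma 1 allows every octave to be as irregular as the worst one. The next lemma, which holds for every finite reversible chain, shows that this cannot happen.

**Lemma 2.** *For every distribution $\mu$ and every $t>0$,*
$$t^2\|\mu\Delta^2H_{2t}\|_1\le2+\Sigma_{2t}(\mu).$$

*Proof.* We start from the first-order inequality of [13], proved in the Appendix. For all distributions $\mu$ and real functions $g$,
$$t\,|\mu H_t\Delta g|\le\sqrt{\Sigma_t(\mu)\cdot\mu H_t(g^2)}.\tag3$$
Taking $g$ with values $\pm1$ gives
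$$t\|\mu H_t\Delta\|_1\le\sqrt{\Sigma_t(\mu)}.\tag4$$

Let $\nu=\mu H_t$. By (3) applied to indicators, $\nu\Delta$ vanishes wherever $\nu$ does. So we can write $t(\nu\Delta)(x)=\phi(x)\nu(x)$. Taking $g=\phi$ in (3) gives $\nu(\phi^2)\le\Sigma_t(\mu)$.

We now split this signed measure into distributions, at a small cost in entropy. Draw $X$ from $\nu$. Round $\phi(X)$ randomly to an adjacent integer $Z$, so that $\mathbb E[Z\mid X]=\phi(X)$. Then $\mathbb EZ^2\le\Sigma_t(\mu)+1$. Let $p_i=\Pr[Z=i]$, and let $\nu_i$ be the law of $X$ given $Z=i$. We have
$$\nu=\sum_ip_i\nu_i,\qquad t\nu\Delta=\sum_ii\,p_i\nu_i.$$
Apply (4) to each $\nu_i$ and use Cauchy–Schwarz:
$$t^2\|\nu\Delta^2H_t\|_1\le\sum_i|i|\,p_i\sqrt{\Sigma_t(\nu_i)}\le\Big(\mathbb EZ^2\sum_ip_i\Sigma_t(\nu_i)\Big)^{1/2}.$$

We have $\sum_ip_i\mathrm{KL}(\nu_i)=\mathrm{KL}(\nu)+I(X;Z)$, where $I(X;Z)$ is the mutual information. Convexity gives $\sum_ip_i\mathrm{KL}(\nu_iH_t)\ge\mathrm{KL}(\nu H_t)$. The mutual information is at most the entropy of $Z$. By Gibbs' inequality, that entropy is at most $\mathbb EZ^2+\log\sum_ie^{-i^2}\le\mathbb EZ^2+1$. Therefore
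$$\sum_ip_i\Sigma_t(\nu_i)\le\Sigma_t(\nu)+\Sigma_t(\mu)+2=\Sigma_{2t}(\mu)+2.$$
The same quantity bounds $\mathbb EZ^2$, which proves the lemma. □

**Lemma 3.** *For every node $v$ and integer $2\le p\le L$,*
$$\sum_{j<J}R_j^p\,\|e_v\Delta^pQ^{R_j}\|_1\le(C\sqrt{pL})^p.$$
*The same $C$ works for all integers $K\ge8L$ and $J\le8L$.*

*Proof.* For $r=R_j$, factor
$$e_v\Delta^pQ^r=(e_v\Delta^2H_{r/4})(\Delta^{p-2}H_{r/4})B_r.$$
By Lemma 1, the last two factors together have norm at most $C(4e\sqrt{pL}/r)^{p-2}$. Lemma 2, with $\mu=e_vH_{r/8}$ and $t=r/16$, gives
$$r^2\|e_v\Delta^2H_{r/4}\|_1\le256\big(2+\mathrm{KL}(e_vH_{r/8})-\mathrm{KL}(e_vH_{r/4})\big).$$
The entropy terms telescope over $j$, so the right sides sum to at most $256(2J+2L)=O(L)$. □

Let $k$ divide $K$, and let $2\le p\le\min(k,L)$. For $x\in[0,1)$, interpolate $a_j$ at the points $(\lfloor kx\rfloor+i)/k$, $0\le i<p$, by a polynomial of degree less than $p$. These points lie in $\Gamma_k$. Let $\mathcal N_{k,p}a_j(x)$ be the value of this polynomial at $x$.

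**Lemma 4.** *The interpolation coefficients do not depend on $j$ and have absolute sum at most $2^p$. For an absolute constant $C_1$,*
$$\sum_{j<J}\ \max_{x\in[0,1),\ R_jx\in\mathbb Z}|a_j(x)-\mathcal N_{k,p}a_j(x)|\le\Big(\frac{C_1\sqrt{pL}}k\Big)^p.$$

*Proof.* See Appendix. □

### B. Multi-scale case

Suppose that each $u(r)$ is within $\varepsilon/4$ of a linear combination of the readings, with coefficients that do not depend on $u$ and have absolute sum $O(L^2/\varepsilon)$. We call this a *stable decoder*. A design with a stable decoder is resolving, since $\varepsilon/2+O(L^2\delta/\varepsilon)\le\varepsilon$.

**Theorem 1.** $m_{\rm scale}=O\big(L^{3/2}\sqrt{\log(1/\varepsilon)}\big)$.

*Proof.* Use the grid design of resolution $k_*$. Values with $r\le K$ are read directly, and (2) handles $r\ge R_J$. For the remaining values, use $\mathcal N_{k_*,p_*}$. By Lemma 4, its error is at most $e^{-p_*}\le\varepsilon/16$, and its coefficients have absolute sum at most $2^{p_*}\le32/\varepsilon$. □

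### C. Pooled case

**Theorem 2.** $m_{\rm pool}=O\big(L^{3/2}\sqrt{\log(1+\beta)}\big)$.

*Proof.* The claim is that $m_{\rm pool}=O(k_0L)$. It follows from Theorem 1 if $k_0\ge k_*$. It also follows if $\varepsilon\le1/L$, since then $\beta\ge\varepsilon^{-1/2}$. Otherwise we use Algorithm 1.

*Size.* By Bertrand's postulate, Line 6 adds
$$O\Big(\sum_ik_iq_i\Big)=O\Big(k_0L\sum_i(2/3)^i+k_*\sqrt J\Big)$$
windows. Here $k_*\sqrt J=O(L\sqrt{\log L})$ and $k_0=\Omega(L^{1/4})$, so the total is $O(k_0L)$.

*Interpolation errors.* For $i\ge0$ with $k_i\le k_*$, put
$$\sigma_i=\frac{k_i^2}{e^2C_1^2L},\qquad p_i=\min\{p_*,\max\{2,\lfloor\sigma_i\rfloor\}\},\qquad\mathcal N_i=\mathcal N_{k_i,p_i}.$$
Then $\sigma_i<4p_*$ and $p_i\le k_i$. At the last level, $p_i=p_*$. The bound of Lemma 4 for $\mathcal N_i$ is $E_i=(p_i/(e^2\sigma_i))^{p_i/2}$.

If $\sigma_i<2$, then $E_i\le1/\sigma_i$. Otherwise $\sigma_i/4\le p_i\le\sigma_i$, so $E_i\le e^{-\sigma_i/4}$. In both cases, the choice of $k_0$ and Bernoulli's inequality give
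$$E_i\le\frac1{e^{\sigma_i/4}-1}\le\frac1{(1+\beta)^{200\cdot4^i}-1}\le\frac{\varepsilon\sqrt L}{200\cdot4^i}.$$

*Decoding.* Fix $x\in[0,1)$ with $Kx\in\mathbb Z$, so that $a_j(x)$ is defined for every $j$. For $i\ge1$, let $d_{ij}=\mathcal N_ia_j(x)-\mathcal N_{i-1}a_j(x)$. Then
$$\sum_j|d_{ij}|\le E_i+E_{i-1}\le4^{-i}\varepsilon\sqrt L/40.$$
Each $d_{ij}$ is a combination of values of $a_j$ on $\Gamma_{k_i}$, with coefficients independent of $j$. The readings therefore determine the vector $\sum_jd_{ij}\xi_{ij}$.

For fixed $i$, the $\xi_{ij}$ are unit vectors. By the quadratic Gauss sum, distinct ones have inner product of modulus at most $q_i^{-1/2}$. Taking the inner product with $\xi_{ij}$ thus estimates $d_{ij}$ with error at most
$$q_i^{-1/2}\cdot4^{-i}\varepsilon\sqrt L/40\le(\sqrt3/4)^i\,\varepsilon/40.$$
Add the real parts of these estimates to $\mathcal N_0a_j(x)$, which the grid determines. The result is within $\varepsilon/40$ of $\mathcal N_{k_*,p_*}a_j(x)$, which is within $\varepsilon/16$ of $a_j(x)$.

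For the other integers between $K$ and $R_J$, interpolate linearly. By Lemma 4 with $k=K$ and $p=2$, this adds error at most $2C_1^2L/K^2\le1/(18L)\le\varepsilon/18$. The total error is below $\varepsilon/4$. The values with $r\le K$ or $r\ge R_J$ are handled as in Theorem 1.

Each level contributes coefficients of absolute sum $O(J2^{p_*})$, and there are at most $L$ levels. So the decoder is stable. □

**Remark 1.** *The same designs serve Walklets.* The decoders are linear and work for every real $f$ with $\|f\|_\infty\le1$. Applied to the corresponding pooled powers of $P$, they recover every row of every $P^r$ to within $\varepsilon/4$ in $\ell_1$.

**Remark 2.** *Undirectedness is essential.* A directed $n$-cycle has $2^n$ profiles at pairwise distance 1. By the pigeonhole principle, it needs at least $n/\log_2(1+1/\delta)$ windows.

## V. Worst-Case Networks

The constant profile $1/2$ belongs to $\mathcal U_n$: mark one node in each part of $K_{2,2,2}$. Given too few windows, we construct a profile that is far from $1/2$ at some scale, although all its readings are $1/2+o(\delta)$.

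### A. Clocks

A *clock* of length $\ell$ and slowness $T\ge6$ is a chain $X_r$ on $\{-\ell,\dots,5\ell\}$ started at 0. It moves up with probability $2/T$, moves down with probability $1/T$, and otherwise stays. Moves out of the range are suppressed. Its *active states* are $\ell,\dots,4\ell$, and its *epoch* is the time interval $[\ell T/2,12\ell T]$.

**Lemma 5.** *There are absolute constants $c_1\in(0,1)$ and $C_2$ for which the following holds. Let $\ell$ be sufficiently large, let $1\le k\le c_1\ell$, and let $k$ divide $T$.*

*(a) At any time outside its epoch, the clock is active with probability at most $7e^{-\ell/144}$.*

*(b) There are times $r_1,\dots,r_k$ in the epoch, and a linear map from $y\in\mathbb R^k$ to real functions $f_y$ supported on the active states, such that*
$$\mathbb Ef_y(X_{r_i})=y_i,\qquad\|f_y\|_\infty\le M\|y\|_\infty,\qquad M=2e^{C_2k^2/\ell}.$$

*Proof.* See Appendix. □

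From now on, $J$ denotes the largest perfect square not exceeding $L/200$. Take $\ell,k$ as in Lemma 5 and a positive integer $s$ with $s\ell\le L/200$. For $1\le j\le J$, let $X^j$ be the clock of length $\ell$ and slowness $T_j=6sk\cdot32^j$. Let $f^j_y$ be its functions from Lemma 5. The $J$ epochs are disjoint. Put $\eta=L^2e^{-\ell/144}$.

**Lemma 6.** *Consider a table with $\rho\le L$ rows and $s$ columns. Each cell is either empty or holds a pair $(j,g)$, where $1\le j\le J$ and $g$ is supported on the active states with $|g|\le1$. Suppose that no label $j$ occurs twice in one row. Then some $u\in\mathcal U_n$, arising in a non-bipartite network, satisfies*
$$u(r+1)=\frac12+\frac1{4\rho}\sum_{\text{cells }(j,g)}\mathbb Eg(X^j_r)+O(\eta)$$
*uniformly over $r\ge0$.*

*Proof.* See Appendix. □

### B. Multi-scale and interval windows

**Theorem 3.** $m_{\rm int}=\Omega\big(L^{3/2}\sqrt{\log(1/\varepsilon)}\big)$.

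*Proof.* Take
$$s=1,\qquad\ell=\lfloor L/200\rfloor,\qquad k=\Big\lfloor\sqrt{\ell\log(1/(16\varepsilon))/C_2}\Big\rfloor.$$
Then $M\le1/(8\varepsilon)$. For small $c_0$, we also have $k\le c_1\ell$ and $\eta=o(\delta)$.

Consider at most $Jk/4$ interval windows, shifted down by one step. Some epoch $j$ contains at most $k/2$ of their endpoints. A window with no endpoint in this epoch is constant on it. The restrictions of the windows to the epoch therefore span a space of dimension at most $k/2+1<k$.

Choose $y$ with $\|y\|_\infty=1$ such that $r\mapsto\mathbb Ef^j_y(X^j_r)$ is orthogonal to all these restrictions. Apply Lemma 6 to the single cell $(j,f^j_y/M)$. By Lemma 5(a), every reading of the resulting profile is $1/2+O(\eta)$. By Lemma 5(b), the profile differs from $1/2$ at some scale by at least $1/(4M)-O(\eta)>\varepsilon$. So the design is not resolving. □

### C. Arbitrary windows

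**Theorem 4.** $m_{\rm pool}=\Omega\big(L^{3/2}\sqrt{\log(1+\beta)}\big)$.

*Proof.* *Parameters.* Take
$$s=\lceil21(1+1/\beta)\rceil,\qquad\ell=\Big\lfloor\frac L{200s}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\ell\log(3+3\beta)/C_2}\Big\rfloor.$$
Since $\varepsilon\le1/400$, we have $s\le\sqrt J\le\ell$. Also $M\le6(1+\beta)$, and
$$k^2=\Theta\Big(L\,\frac\beta{1+\beta}\log(3+3\beta)\Big)=\Theta\big(L\log(1+\beta)\big).$$
We need $k\le c_1\ell$ and $\eta=o(\delta)$. If $\varepsilon\ge1/L$, both hold because $\log(3+3\beta)$ and $\log(1/\delta)$ are $O(\log L)$. If $\varepsilon<1/L$, then $s=22$ and $\ell=\Theta(L)$, so both hold for small $c_0$.

*A combination that the windows miss.* Consider at most $Jk/2$ windows. For $y=(y^1,\dots,y^J)\in(\mathbb R^k)^J$, put
$$\phi_y(r)=\sum_j\mathbb Ef^j_{y^j}(X^j_r).$$
The vectors $y$ with $\sum_rw(r+1)\phi_y(r)=0$ for each of these windows form a subspace of dimension at least $Jk/2$. The orthogonal projection onto it has trace at least $Jk/2$, so one of its diagonal entries is at least $1/2$.

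Let $y$ be the corresponding column. It lies in the subspace, has Euclidean norm at most 1, and has a coordinate that is at least $1/2$. The numbers $b_j=\|y^j\|_\infty$ satisfy $b_j\le1$ and $\sum_jb_j\le\sqrt J$.

*Realizing it in a network.* Put $n_j=\lceil b_j\sqrt J\rceil$. Then $n_j\le\sqrt J$ and $\sum_jn_j\le2J$. Take a table with $\rho=\lceil2J/s\rceil$ rows, so that $\sqrt J\le\rho\le3J/s$. Fill it column by column. For each $j$ with $n_j>0$, write $n_j$ consecutive copies of
$$\Big(j,\ \frac{\sqrt J}{Mn_j}f^j_{y^j}\Big).$$
These functions are bounded by 1. No label repeats in a row, because $n_j\le\rho$. Lemma 6 gives a profile with
$$u(r+1)=\frac12+\frac{\sqrt J}{4\rho M}\phi_y(r)+O(\eta).$$

All its readings are $1/2+O(\eta)$. At the time associated with the large coordinate of $y$, clocks with other labels contribute $O(\eta)$. Up to $O(\eta)$, the profile then exceeds $1/2$ by at least
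$$\frac{\sqrt J}{8\rho M}\ge\frac s{24M\sqrt J}\ge\frac{21\,\varepsilon\sqrt L}{144\sqrt J}>2\varepsilon.$$
So the design is not resolving. □

**Remark 3.** *The lower bounds also hold for PMI values.* The profiles constructed lie in $[1/5,4/5]$, where the logarithm is bi-Lipschitz. Their attribute frequency $\pi(f)=\lim_ru(r)$ is $1/2+O(\eta)$. The two nodes thus have PMI entries within $o(\delta)$ in every block, and more than $\varepsilon$ apart at some scale.

## VI. Discussion and Conclusion

We determined, up to constant factors, how many blocks capture all scales of an attributed network. At fixed accuracy, separate scales need $\Theta(\log^{3/2}n)$ blocks, so the $O(\log n)$ dyadic scales up to the mixing time do not suffice. Interval averages do no better. Windows that combine one sample from each of many octaves reduce the number to $\Theta(\log^{5/4}n)$, and no choice of weights improves this order.

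These statements concern the information in the matrices being factorized. They do not address the error of a low-dimensional fit or the corpus size needed to estimate the readings. They are also asymptotic worst-case results involving long walks, so they do not conflict with the advantage of MUSAE over AE observed for short windows in [1]. Our lower-bound networks have large degrees, and we leave open whether the same exponents hold for bounded degree.

## Appendix

**Proof of (1).** Take an eigenfunction $\phi$ supported on one communicating class, with eigenvalue $\lambda<1$ and $\max|\phi|=1$. It changes sign, so it varies by at least 1 along a simple path of fewer than $N$ edges. By Cauchy–Schwarz,
$$1-\lambda\ge(1-\lambda)\pi(\phi^2)=\sum_{x<y}\pi(x)S(x,y)(\phi(x)-\phi(y))^2\ge\alpha/N.$$
Now use the spectral theorem and $\|g\|_\infty\le\pi_{\min}^{-1/2}\|g\|_{L^2(\pi)}$. □

**Proof of Lemma 1.** We use the following theorem [11], [12]. For $2\le p<\infty$, a symmetric Markov semigroup is contractive on complex $L^p(\pi)$ at all times $z$ with $|\arg z|\le\arccos(1-2/p)$.

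For $\theta=\arg z$ with $0<|\theta|<\pi/2$, take $2/p=1-\cos\theta$. Since $\|g\|_\infty\le n^{2/p}\|g\|_{L^p(\pi)}$, we obtain
$$\|H_z\|\le e^{L(1-\cos\theta)}.\tag5$$
This also holds for $\theta=0$.

(a) On the circle $|z-t|=t\sqrt{i/L}$, we have $1-\cos\theta\le\sin^2\theta\le i/L$. Cauchy's estimate gives
$$\|\Delta^iH_t\|\le i!\,e^i\big(t\sqrt{i/L}\big)^{-i}\le(e\sqrt{iL}/t)^i.$$

(b) Put $z=r+\mathrm iy$. Laplace inversion gives $\lambda^r=\frac{r!}{2\pi}\int_{\mathbb R}e^{\lambda z}z^{-r-1}dy$ for $\lambda\ge0$. Since $Q$ is diagonalizable with nonnegative spectrum, $Q^r=H_{r/2}B_r$ with
$$B_r=\frac{r!}{2\pi}\int_{\mathbb R}e^zz^{-r-1}H_{r/2+\mathrm iy}\,dy.$$
By (5) and $1-\cos\theta\le-\log\cos\theta$,
$$\|H_{r/2+\mathrm iy}\|\le(1+4y^2/r^2)^{L/2}\le(1+y^2/r^2)^{2L}.$$
For $r\ge8L$, Stirling's formula and Bernoulli's inequality give
$$\|B_r\|\le\frac C{\sqrt r}\int_{\mathbb R}(1+y^2/r^2)^{-r/4}dy\le\frac C{\sqrt r}\int_{\mathbb R}\frac{dy}{1+y^2/(4r)}=O(1).\qquad\square$$

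**Proof of (3).** By continuity we may assume that $\mu$ is positive. For $0\le s\le t$, put $\mu_s=\mu H_s$, $g_s=H_{t-s}g$ and $a_{xy}=\mu_s(x)Q(x,y)$. Direct computation gives the following identities, the last by reversibility:
$$\begin{aligned}
\mu H_t\Delta g&=\sum_{x<y}(a_{xy}-a_{yx})(g_s(x)-g_s(y)),\\
\tfrac d{ds}\mu_s(g_s^2)&=\sum_{x<y}(a_{xy}+a_{yx})(g_s(x)-g_s(y))^2,\\
-\tfrac d{ds}\mathrm{KL}(\mu_s)&=\sum_{x<y}(a_{xy}-a_{yx})\log(a_{xy}/a_{yx}).
\end{aligned}$$
The sums are over pairs with $Q(x,y)>0$. We have $(a-b)^2/(a+b)\le(a-b)\log(a/b)$. By Cauchy–Schwarz, the first expression is therefore at most the geometric mean of the other two in absolute value. Integrate over $s\in[0,t]$ and apply Cauchy–Schwarz again. □

**Proof of Lemma 4.** Put $h=R_j/k$, $r=R_j+\lfloor kx\rfloor h$ and $\theta=kx-\lfloor kx\rfloor$. Then $\theta h$ is an integer. Newton's formula reads
$$\mathcal N_{k,p}a_j(x)=e_vQ^r\sum_{i<p}\binom\theta i(Q^h-I)^ig.$$
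The claims about the coefficients follow from $|\binom\theta i|\le1$. The error is $e_vQ^r\Phi(Q)g$, where
$$\Phi(\lambda)=\lambda^{\theta h}-\sum_{i<p}\binom\theta i(\lambda^h-1)^i.$$
This polynomial has degree at most $ph$, and its coefficients have absolute sum at most $2^p$. By the binomial series it vanishes to order $p$ at 1, so $\Phi=(1-\lambda)^p\Psi$ with $\deg\Psi\le ph-p$.

Multiplying $\Phi$ by the power series of $(1-\lambda)^{-p}$ shows that the coefficients of $\Psi$ have absolute sum at most
$$2^p\sum_{i\le ph-p}\binom{i+p-1}{p-1}=2^p\binom{ph}p\le(2eh)^p.$$
Since $\|Q\|=1$ and $r\ge R_j$, the error is at most $(2eR_j/k)^p\|e_v\Delta^pQ^{R_j}\|_1$. Sum over $j$ using Lemma 3. □

**Proof of Lemma 5.** Let $Y$ be the walk on $\mathbb Z$ with the same steps and no boundary, coupled to $X$. Put $\psi(\lambda)=2e^\lambda+e^{-\lambda}-3$. Then
$$\mathbb Ee^{\lambda Y_r}=(1+\psi(\lambda)/T)^r,$$
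and $\psi(\lambda)\le\lambda+3\lambda^2$ for real $|\lambda|\le1$. Let $\mathcal G$ be the event that $|Y_r-r/T|<\ell/2$ for all $r\le3\ell T$. Doob's inequality with $\lambda=\pm1/36$ gives $\Pr[\mathcal G^c]\le2e^{-\ell/144}$. On $\mathcal G$, the two walks agree up to time $3\ell T$.

(a) On $\mathcal G$ the clock is inactive before its epoch. For later times, let $V(x)=2^{(5\ell-x)/2}$. Checking the interior and the two endpoints, and using $3-2\sqrt2>1/6$, gives
$$\mathbb E[V(X_{r+1})\mid X_r]\le\Big(1-\frac1{6T}\Big)V(X_r)+\frac1T.$$
For $r\ge12\ell T$, it follows that $\mathbb EV(X_r)\le2^{5\ell/2}e^{-2\ell}+6\le7$. Since $V\ge2^{\ell/2}$ on active states, Markov's inequality proves (a).

(b) Let $r_i=(2+i/k)\ell T$. Use the Fejér kernel $\mathcal F(\theta)=\big(\frac{\sin\pi k\theta}{k\sin\pi\theta}\big)^2$ to define
$$\tau_y(t)=\sum_{i=1}^ky_i\,\mathcal F(t/\ell-i/k).$$
These translates are nonnegative and sum to 1. So $\|\tau_y\|_\infty\le\|y\|_\infty$, and $\tau_y(r_i/T)=y_i$.

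Let $\partial$ denote differentiation on real trigonometric polynomials of period $\ell$ and degree less than $k$, with the supremum norm. By Bernstein's inequality, its norm is at most $\omega=2\pi k/\ell$.

Since $\psi(0)=0$ and $\psi'(0)=1$, the function $\zeta(z)=\psi^{-1}(T(e^{z/T}-1))$ is analytic and bounded on a fixed disc about 0, uniformly in $T$. It has real Taylor coefficients and equals $z+O(z^2)$. For small $c_1$, the operator $\zeta(\partial)-\partial$ therefore has norm at most $C\omega^2$. For $x\in\mathbb Z$, define
$$\tilde f_y(x)=\big(e^{x\zeta(\partial)}\tau_y\big)(0).$$
As $e^{x\partial}$ is a translation, $|\tilde f_y(x)|\le e^{C\omega^2|x|}\|y\|_\infty$. Moreover,
$$\mathbb Ee^{Y_r\zeta(\partial)}=\big(1+\psi(\zeta(\partial))/T\big)^r=e^{r\partial/T},$$
so $\mathbb E\tilde f_y(Y_{r_i})=y_i$.

Let $f^0_y$ equal $\tilde f_y$ on the active states and zero elsewhere. On $\mathcal G$, the state $X_{r_i}=Y_{r_i}$ is active. Also $\mathbb Ee^{\lambda|Y_{r_i}|}\le2e^{12\lambda\ell}$ for $0\le\lambda\le1$. Cauchy–Schwarz on $\mathcal G^c$ now gives
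$$|\mathbb Ef^0_y(X_{r_i})-y_i|\le Ce^{C\omega^2\ell-\ell/288}\|y\|_\infty\le\tfrac12\|y\|_\infty$$
for small $c_1$ and large $\ell$. The map $U:y\mapsto(\mathbb Ef^0_y(X_{r_i}))_i$ therefore has an inverse of norm at most 2 on $\ell_\infty^k$. Take $f_y=f^0_{U^{-1}y}$. □

**Proof of Lemma 6.** *Step 1: one chain for each row.* Treat empty cells as clocks of slowness $T_1$ carrying the zero function. Run the $s$ clocks of a row on $\{-\ell,\dots,5\ell\}^s$, moving at most one coordinate per step, with each move keeping its own probability. The move probabilities sum to at most $1/2$. The resulting chain $S$ is irreducible and lazy, and each coordinate has the law of its clock.

Give a state the sum of its $s$ cell functions, clipped to $[-1,1]$, and call this function $G$. At any time, at most one labelled clock in the row is in its epoch. Clipping has an effect only if another labelled clock is active. By Lemma 5(a), it changes the expectation by at most $7s^2e^{-\ell/144}=O(\eta)$.

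The weights
$$\mathsf A(x,x')=T_J\,2^{\sum_i(x_i+\ell)}S(x,x')$$
are symmetric nonnegative integers. Their total is the same for every row, namely
$$W=T_J(2^{6\ell+1}-1)^s\le L\,2^{12L/200}\le n^{1/20}.$$
Put $\gamma=n^{-1/4}\le\eta$ and $R=\lceil W^3/\gamma\rceil$. By (1), $\|S^r-S^\infty\|\le\sqrt We^{-r/W^2}\le\gamma$ for $r\ge R$.

*Step 2: a simple graph.* Let $\Lambda=2\lceil R/\gamma\rceil$. Replace each state of each row by a *fibre* of $2\Lambda W$ nodes. Within a row, join the fibres of distinct states $x,x'$ by a $\Lambda\mathsf A(x,x')$-regular bipartite graph. Inside the fibre of $x$, place a circulant graph of even degree $\Lambda\mathsf A(x,x)$. Give the attribute to a fraction of that fibre within $\gamma$ of $1/2+G(x)/4$.

Start a walk uniformly on the union of the $\rho$ fibres of the initial state, and let $\mu_r$ be its law at time $r$. By regularity, $\mu_r$ is uniform within each fibre, and the fibre of $x$ in a row has mass $S^r(0,x)/\rho$. Hence the probability of the attribute under $\mu_r$ satisfies the formula in the lemma. The rows have equal volume, so for $r\ge R$ the law $\mu_r$ is within $\gamma$ of the degree-proportional distribution in total variation.

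*Step 3: the root.* Add a node $v$ adjacent to all nodes of the initial fibres. The graph is now connected and contains a triangle. It has $O(\rho W^5/\gamma^2)\le n$ nodes.

After one step, the walk from $v$ has law $\mu_0$. It can then be coupled with the walk of Step 2 until it returns to $v$, which has probability at most $1/\Lambda$ per step. For $r\le R$, its law at time $r+1$ is therefore within $\gamma$ of $\mu_r$.

The new edges change the degree-proportional distribution by $O(\gamma)$. So at time $R+1$ the walk from $v$ is within $O(\gamma)$ of stationarity, and this distance cannot increase. Its law at time $r+1$ is thus within $O(\gamma)$ of $\mu_r$ for every $r\ge0$. The profile of $v$ has the required form. □
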